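# Strong Bayesian Implementability with Payments Is $\Sigma_3^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether an explicitly given social choice function can be strongly implemented in pure Bayesian equilibrium by a deterministic mechanism with unrestricted payments. Thielen and Krumke placed this problem in PSPACE and conjectured that it is PSPACE-complete. We prove that it is complete for $\Sigma_3^p$, the third level of the polynomial hierarchy. The conjecture is therefore false unless $\mathsf{PSPACE}=\Sigma_3^p$. Hardness holds already for two agents, two alternatives, and independent types, with valuations that may depend on both types. If each agent's valuation depends only on her own type, the problem is $\Sigma_2^p$-complete. If, in addition, the types are independent, it can be solved in polynomial time.

## 1 Introduction

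A basic task in mechanism design is to make a collective decision that depends on information held by selfish agents. A social choice function prescribes an alternative for every vector of private types. The designer does not see the types. She collects bids, selects an alternative, and makes payments.

A mechanism implements the function *weakly* if some equilibrium produces the prescribed alternatives. By the Revelation Principle, the existence of such a mechanism is a linear feasibility question. *Strong* implementation demands in addition that no equilibrium produces anything else. Here, bids other than types can be indispensable. Mookherjee and Reichelstein [7] showed how such bids remove unwanted equilibria, and Palfrey and Srivastava [8] and Jackson [3] studied the related condition of Bayesian monotonicity. For environments with payments, Matsushima [5] and d'Aspremont, Crémer, and Gérard-Varet [1] gave sufficient conditions in terms of the agents' beliefs.

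Thielen and Krumke [10] asked how hard it is to decide strong implementability. They proved that the problem is in PSPACE, and in P for a single agent, and they conjectured that it is PSPACE-complete. Later work treated dominant strategies. For that solution concept, the problem is in NP [4], and its restriction to incentive compatible direct mechanisms is in P [11]. For the Bayesian problem, we know of no published improvement of the PSPACE bound and of no hardness result.

Our main result is that the Bayesian problem is $\Sigma_3^p$-complete. We also determine the effect of two standard assumptions, private values and independent types:

| | independent types | arbitrary prior |
|---|---|---|
| **private values** | in P | $\Sigma_2^p$-complete |
| **arbitrary valuations** | $\Sigma_3^p$-complete | $\Sigma_3^p$-complete |

All hardness results hold for two agents and a prior with full support. Those in the second row need only two alternatives.

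**Problem Definition.** We use the model of [10]. There are $n$ agents, a finite set $X$ of alternatives, and finite type sets $\Theta_i$ with product $\Theta$. A common prior $p:\Theta\to\mathbb Q$ has strictly positive marginals $p_i$. The *belief* of type $\theta_i$ is $q_i(\theta_{-i}|\theta_i)=p(\theta)/p_i(\theta_i)$. Agent $i$ has a valuation $V_i:X\times\Theta\to\mathbb Q$. Values are *private* if no $V_i(x,\theta)$ depends on $\theta_{-i}$. Types are *independent* if $p$ is the product of its marginals.

**Definition 1.** A *mechanism* consists of arbitrary bid sets $S_i$ with product $S$, an outcome function $g:S\to X$, and payments $P_i:S\to\mathbb Q$. A profile of strategies $\sigma_i:\Theta_i\to S_i$ is an *equilibrium* if, for all $i$ and $\theta_i$, the bid $s_i=\sigma_i(\theta_i)$ maximizes
$$\sum_{\theta_{-i}}q_i(\theta_{-i}|\theta_i)\Big(V_i\big(g(s_i,\sigma_{-i}(\theta_{-i})),\theta\big)+P_i\big(s_i,\sigma_{-i}(\theta_{-i})\big)\Big).$$
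The mechanism *strongly implements* $f:\Theta\to X$ if it has an equilibrium and $g\circ\sigma=f$ for every equilibrium $\sigma$.

**Definition 2 (Strong Implementability).**

INSTANCE: The sets $X,\Theta_1,\dots,\Theta_n$ and tables of $V_1,\dots,V_n$, $p$, and $f$.

QUESTION: Does some mechanism strongly implement $f$?

Since the case $n=1$ is in P [10, Section 3], we assume $n\ge2$ in all proofs. Hardness refers to polynomial-time many-one reductions. We use the following results of Stockmeyer [9] and Wrathall [13]. For 3-CNF formulas $\varphi$, deciding $\exists x\,\forall y\,\exists z\ \varphi(x,y,z)$ is $\Sigma_3^p$-complete, and deciding $\exists x\,\forall y\ \neg\varphi(x,y)$ is $\Sigma_2^p$-complete.

## 2 Solvability in the Polynomial Hierarchy

In this section, we show that Strong Implementability is in $\Sigma_3^p$. Although this is not stated in [10], it can also be deduced from the bounds on encoding lengths in Theorem 4 of that paper. We derive it from a characterization in which the designer chooses just one number per type, namely that type's equilibrium utility. Our lower bounds rest on this characterization as well.

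A *plan* for agent $i$ is a map $h:\Theta_{-i}\to X$. Its value to type $\theta_i$ is
$$v_i(h|\theta_i):=\sum_{\theta_{-i}}q_i(\theta_{-i}|\theta_i)\,V_i(h(\theta_{-i}),\theta).$$
The function $f$ assigns the plan $f^{t_i}:=f(t_i,\cdot)$ to type $t_i$. We write $t_i\sim t_i'$ if the two types have the same belief, and we call the equivalence classes of $\sim$ simply *classes*.

**Definition 3.** Let $u=(u_1,\dots,u_n)$ with $u_i:\Theta_i\to\mathbb Q$. The *price* of a plan $h$ in the class of $t_i$ is
$$c_i(h|t_i):=\max_{t_i'\sim t_i}\big(v_i(h|t_i')-u_i(t_i')\big).$$
We call $u$ *feasible* if $c_i(f^{t_i}|t_i)=v_i(f^{t_i}|t_i)-u_i(t_i)$ for all $i$ and $t_i$. Equivalently,
$$u_i(t_i)-u_i(t_i')\le v_i(f^{t_i}|t_i)-v_i(f^{t_i}|t_i')\qquad\text{whenever }t_i'\sim t_i.\tag{1}$$

Thus, the price is the least charge at which $h$ gives no type in the class more than its utility under $u$.

A *deception* is a profile $\alpha$ of maps $\alpha_i:\Theta_i\to\Theta_i$. It is *bad* if $f\circ\alpha\ne f$. Let $q_i^\alpha(\cdot|\theta_i)$ be the distribution of $\alpha_{-i}(\theta_{-i})$ when $\theta_{-i}$ is drawn from $q_i(\cdot|\theta_i)$.

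**Definition 4.** A deception $\alpha$ is *consistent* if $q_i^\alpha(\cdot|\theta_i)=q_i(\cdot|\alpha_i(\theta_i))$ for all $i$ and $\theta_i$. Given a feasible $u$, a plan $h$ is an *objection* of $\theta_i$ to $\alpha$ if, with $t_i=\alpha_i(\theta_i)$,
$$v_i(h\circ\alpha_{-i}|\theta_i)-c_i(h|t_i)>v_i(f^{t_i}\circ\alpha_{-i}|\theta_i)-c_i(f^{t_i}|t_i).\tag{2}$$
The deception is *$u$-stable* if it is consistent and no type has an objection to it.

Consistent deceptions go back to Matsushima [5]. The next theorem is a form of Bayesian monotonicity [3, 8] for our setting. Its proof combines the flags and counterflags of [7] with the quadratic scoring rule [2].

Let $\bar V:=\max|V_i(x,\theta)|$. Let $D$ be the product of the denominators of all numbers $q_i(\theta_{-i}|\theta_i)$ and $q_i(\theta_{-i}|\theta_i)V_i(x,\theta)$. Then $D$ has polynomial encoding length. All values of plans and all probabilities $q_i^\alpha(t_{-i}|\theta_i)$ are multiples of $1/D$.

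**Theorem 1.** *For $n\ge2$, the function $f$ is strongly implementable if and only if there is a feasible $u$ for which no bad deception is $u$-stable.*

*Proof.* Suppose that a mechanism strongly implements $f$. Fix an equilibrium $\sigma$, and let $u_i(\theta_i)$ be the expected utility of $\theta_i$ under $\sigma$. For a bid $s$ of agent $i$, put
$$h_s(t_{-i}):=g(s,\sigma_{-i}(t_{-i})),\qquad \pi_s(t_i):=\sum_{t_{-i}}q_i(t_{-i}|t_i)\,P_i(s,\sigma_{-i}(t_{-i})).$$
The function $\pi_s$ is constant on classes. The equilibrium conditions therefore give $v_i(h_s|t_i')+\pi_s(t_i)\le u_i(t_i')$ for all $t_i'\sim t_i$, that is,
$$\pi_s(t_i)\le-c_i(h_s|t_i).\tag{3}$$
For $s=\sigma_i(t_i)$, we have $h_s=f^{t_i}$ and $\pi_s(t_i)=u_i(t_i)-v_i(f^{t_i}|t_i)\ge-c_i(f^{t_i}|t_i)$. So (3) is an equality for this bid, and $u$ is feasible.

Now let $\alpha$ be $u$-stable, and let the other agents play $\sigma_{-i}\circ\alpha_{-i}$. Put $t_i=\alpha_i(\theta_i)$. By consistency, type $\theta_i$ obtains $v_i(h_s\circ\alpha_{-i}|\theta_i)+\pi_s(t_i)$ from the bid $s$. By (3), its equality case, and the absence of objections, the bid $\sigma_i(t_i)$ is optimal. Hence $\sigma\circ\alpha$ is an equilibrium, and $f=g\circ\sigma\circ\alpha=f\circ\alpha$.

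Conversely, let $u$ be as in the theorem. Let $Q_i$ be the finite set of distributions on $\Theta_{-i}$ whose entries are multiples of $1/D$. For $\rho\in Q_i$, put $c_i(h|\rho):=c_i(h|t_i)$ if $\rho$ is the belief of some type $t_i$, and $c_i(h|\rho):=0$ otherwise. Set
$$K:=1+\max_i|\Theta_i|,\qquad M:=D^2\Big(4\bar V+2\max_{i,\theta_i}|u_i(\theta_i)|+1\Big).$$

A bid of agent $i$ consists of a reported type $t_i$, two numbers $k_i,k_i'\in\{1,\dots,K\}$, and optionally a *flag* $(\rho_i,h_i)$, where $\rho_i\in Q_i$ and $h_i$ is a plan. For a bid without a flag, put $(\rho_i,h_i):=(q_i(\cdot|t_i),f^{t_i})$. If nobody flags, the outcome is $f(t)$. Otherwise it is $h_i(t_{-i})$ for the least $i$ who flags. Agent $i$ is paid
$$M\big(2\rho_i(t_{-i})-\|\rho_i\|^2\big)-c_i(h_i|\rho_i),$$
where the norm is Euclidean. In addition, if agent $i$ flags and $k_i=k'_{i+1}$, she pays a fine of $1$ to agent $i+1$, with indices taken modulo $n$.

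Suppose that the other agents never flag and report according to $\alpha_{-i}$. Put $\rho=q_i^\alpha(\cdot|\theta_i)\in Q_i$. Apart from her fine, type $\theta_i$ has expected utility
$$v_i(h_i\circ\alpha_{-i}|\theta_i)-c_i(h_i|\rho_i)+M\|\rho\|^2-M\|\rho-\rho_i\|^2.\tag{4}$$
She can avoid the fine by choosing a number $k_i$ that no type of agent $i+1$ uses as $k'_{i+1}$. Distinct elements of $Q_i$ have squared distance at least $1/D^2$. By the choice of $M$, every bid with $\rho_i=\rho$ therefore has a larger value of (4) than every bid with $\rho_i\ne\rho$. We finish in three steps.

*Truthful reporting without flags is an equilibrium.* Fix the numbers $k_i,k_i'$ arbitrarily and let $\alpha$ be the identity. For $\rho_i=\rho$, the definition of prices bounds (4) by $u_i(\theta_i)+M\|\rho\|^2$. By feasibility, the truthful bid attains this bound.

*No equilibrium uses a flag.* Suppose that some type of agent $i$ flags. Choose a type of agent $i+1$ that occurs together with it with positive probability. The only effect of $k'_{i+1}$ on the utility of this type is through the fine that it collects. It can collect the fine with positive probability, so in equilibrium it does. Hence some type of agent $i$ pays the fine with positive probability. That type gains by changing only $k_i$, a contradiction.

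*Every equilibrium yields $f$.* The reported types of an equilibrium form a deception $\alpha$, and the outcome is $f\circ\alpha$. If consistency failed at $\theta_i$, this type would gain from a flag with $\rho_i=q_i^\alpha(\cdot|\theta_i)$. So $\alpha$ is consistent. If $\theta_i$ had an objection $h$, it would gain from the flag $(q_i^\alpha(\cdot|\theta_i),h)$, by (2) and (4). Thus $\alpha$ is $u$-stable, and $f\circ\alpha=f$. ∎

It remains to bound the encoding length of $u$.

**Lemma 1.** *For every feasible $u$, there is a feasible $u'$ of polynomial encoding length with the same stable deceptions.*

*Proof.* For feasible $u$, inequality (2) says that, for all $t_i'\sim t_i$,
$$u_i(t_i')-u_i(t_i)>v_i(h|t_i')-v_i(f^{t_i}|t_i)+v_i(f^{t_i}\circ\alpha_{-i}|\theta_i)-v_i(h\circ\alpha_{-i}|\theta_i).$$
Like (1), this compares a difference of two utilities in one class with a multiple of $1/D$. It suffices to preserve the results of all such comparisons.

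Shift $u_i$ on each class so that its minimum there is $0$. By (1), all entries now lie in $[0,2\bar V]$. Keep the integer part of each $Du_i(t_i)$, and replace its fractional part by $j/|\Theta_i|$, where $j$ is the number of distinct smaller fractional parts occurring for agent $i$. The comparison of a difference of two numbers with an integer depends only on their integer parts and the order of their fractional parts. So all comparisons are preserved. The new entries are multiples of $1/(D|\Theta_i|)$ in $[0,2\bar V+1]$. ∎

**Theorem 2.** *Strong Implementability $\in\Sigma_3^p$.*

*Proof.* By Theorem 1 and Lemma 1, $f$ is strongly implementable if and only if there is a feasible $u$ of polynomial encoding length such that, for every bad consistent $\alpha$, there are $i$, $\theta_i$, and $h$ satisfying (2). Deceptions and plans have polynomial size. Feasibility, badness, consistency, and (2) can be checked in polynomial time. ∎

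Applying the construction in Theorem 1 to the vector from Lemma 1 also gives a short description of an implementing mechanism.

**Corollary 1.** *If $n\ge2$ and $f$ is strongly implementable, then it is strongly implemented by a finite mechanism whose bids have polynomial length. Its outcomes and payments are computable in polynomial time from the bids, the instance, and one vector $u$ of polynomial encoding length.*

## 3 Hardness for Two Agents and Two Alternatives

In this section, we prove the matching lower bound. We first identify the consistent deceptions for priors with full support.

**Lemma 2.** *Let $n\ge2$ and $p(\theta)>0$ for all $\theta$. A deception $\alpha$ is consistent if and only if every $\alpha_i$ is a permutation and $p\circ\alpha=p$. In this case, $p_i\circ\alpha_i=p_i$ for all $i$.*

*Proof.* Let $\alpha$ be consistent, and let $p'$ be the image of $p$ under $\alpha$. For every $i$,
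$$p'(t)=\sum_{\theta_i:\,\alpha_i(\theta_i)=t_i}p_i(\theta_i)\,q_i^\alpha(t_{-i}|\theta_i)=p_i'(t_i)\,q_i(t_{-i}|t_i).$$
Thus $p'(t)/p(t)$ is a function of $t_1$ alone, and also of $t_2$ alone. It is therefore constant, so $p'=p$. By full support, $\alpha$ is surjective and hence bijective, and $p\circ\alpha=p$ follows. The converse and the statement on marginals are immediate. ∎

Fix a sentence $\exists x\,\forall y\,\exists z\ \varphi(x,y,z)$ with $\varphi$ in 3-CNF. In our reduction, the vector $u$ chooses $x$, a deception chooses $y$, and an objection chooses $z$. We begin with a system of inequalities that an objection will have to satisfy.

Regard clauses as sets of literals. Let $L_x,L_y,L_z$ be the sets of literals over the three groups of variables, and let $\bar\ell$ be the complement of $\ell$. Put
$$I:=\{0\}\cup L_x\cup L_y,\qquad m:=|I|.$$
We consider $0/1$-vectors $h$ whose coordinates include $a_k$ for $k\in I$ and $b_k$ for $k\in I\cup L_z$. The name of a coordinate also denotes its unit vector. Call $h$ *valid* if
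$$\begin{aligned}
h(a_k)+h(a_{k'})&\le1&&\text{for distinct }k,k'\in I\text{ that are not complementary literals},\\
h(a_\ell)-h(b_0)&\le0&&\text{for }\ell\in L_x\cup L_y,\\
h(a_0)-\textstyle\sum_{\ell\in C}h(b_\ell)&\le0&&\text{for every clause }C,\\
h(b_\ell)+h(b_{\bar\ell})&\le1&&\text{for }\ell\in L_z.
\end{aligned}$$
For $S\subseteq I$, put
$$G_S(h):=\sum_{k\in S}\big(h(a_k)-h(b_k)\big).$$
For an assignment $(x,y)$, let $S(x,y)$ consist of $0$ and the false literals in $L_x\cup L_y$.

**Lemma 3.**

1. *If no $z$ satisfies $\varphi(x,y,z)$, then $G_{S(x,y)}(h)\le0$ for every valid $h$.*
2. *Let $x$ satisfy $\forall y\,\exists z\ \varphi(x,y,z)$. Let $S\subseteq I$ be nonempty and contain no literal of $L_x$ that is true under $x$. Then $G_S(h)=1$ for some valid $h$ supported on the $a$- and $b$-coordinates.*

*Proof.* 1. Write $S=S(x,y)$, and suppose that $h$ is valid with $G_S(h)>0$. The set $\{k:h(a_k)=1\}$ is nonempty. It either equals $\{0\}$ or is contained in some $\{\ell,\bar\ell\}$. So it meets $S$ in at most one element, and $G_S(h)>0$ forces $h(b_k)=0$ for all $k\in S$. In particular $h(b_0)=0$, so the set equals $\{0\}$. Every clause then contains a literal $\ell$ with $h(b_\ell)=1$. Such literals in $L_x\cup L_y$ are true under $(x,y)$, and no two such literals in $L_z$ are complementary. This yields a satisfying $z$, a contradiction.

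2. If $0\notin S$, take $h=a_\ell+b_0$ for some $\ell\in S$. If $S$ contains $0$ and two complementary literals $\ell,\bar\ell$, take $h=a_\ell+a_{\bar\ell}+b_0$. Otherwise $0\in S\subseteq S(x,y)$ for some $y$. Choose $z$ satisfying $\varphi(x,y,z)$ and take $h=a_0+\sum_{\ell\text{ true}}b_\ell$. ∎

We now construct the instance. Write the validity inequalities as $\langle A_r,h\rangle\le\beta_r$ for $r\in R$. Here $\beta_r\in\{0,1\}$, the entries of $A_r$ lie in $\{-1,0,1\}$, and
$$A_r(a_k)\ge0\ge A_r(b_k)\qquad\text{for all }k\in I.\tag{5}$$
The vectors $0$ and $\hat h:=\sum_{k\in I}b_k$ are valid. Put $\kappa_r:=\beta_r+1-\langle A_r,\hat h\rangle$, which is positive.

There are two agents, and $X=\{0,1\}$. The types of agent 2 are the coordinates $a_k$ and $b_k$, together with new coordinates $o_r$ for $r\in R$ and $d_\ell$ for $\ell\in L_x$. Plans for agent 1 are thus vectors in $\{0,1\}^{\Theta_2}$. The following table lists the types $\theta$ of agent 1, each with a weight vector $w_\theta$ and a plan $f^\theta$. The plans define $f$.

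| type $\theta$ | weights $w_\theta$ | plan $f^\theta$ |
|---|---|---|
| $*$ | $\hat h$ | $0$ |
| $r\in R$ | $m(A_r+\kappa_r o_r)$ | $\hat h+o_r$ |
| $\ell\in L_x$ | $b_\ell+(m+3)d_\ell$ | $d_\ell$ |
| $\ell'$, for $\ell\in L_x$ | $w_\ell+2a_\ell+(m+3)d_{\bar\ell}$ | $b_\ell+d_{\bar\ell}$ |

Type $*$ will search for a satisfying assignment, and the types $r$ make invalid plans too expensive for it. The remaining types let the designer choose $x$.

Types are independent and have positive probabilities. The probabilities of the types of agent 1 are pairwise distinct. Two types of agent 2 have the same probability exactly when they are $a_k$ and $b_k$ for some $k\in I$. Normalized integer weights of polynomial size achieve this. Finally,
$$V_1(1,\theta_1,\theta_2):=\frac{w_{\theta_1}(\theta_2)}{p_2(\theta_2)},\qquad V_1(0,\cdot):=0,\qquad V_2:=0.$$
The instance can be built in polynomial time, and $v_1(h|\theta)=\langle w_\theta,h\rangle$.

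By Lemma 2, the consistent deceptions are exactly the $\alpha^S$ with $S\subseteq I$, where agent 1 is truthful and agent 2 exchanges $a_k$ and $b_k$ for all $k\in S$. Each $f^r$ differs at $a_k$ and $b_k$ for all $k\in I$. Hence $\alpha^S$ is bad exactly when $S\neq\emptyset$.

Agent 2 never has an objection, and $u_2=0$ satisfies (1). So we consider only agent 1, whose types form a single class, and we drop the agent index. Define the *surplus*
$$s_\theta(h):=\langle w_\theta,h\rangle-u(\theta).$$
Then $c(h)=\max_\theta s_\theta(h)$, and feasibility means that each $\theta$ has maximum surplus at $f^\theta$. Let $w_\theta^S:=w_\theta\circ\alpha_2^S$. For feasible $u$, inequality (2) says that $h$ is an objection of $\theta$ to $\alpha^S$ if and only if
$$\langle w_\theta^S-w_\theta,\,h-f^\theta\rangle>c(h)-s_\theta(h).\tag{6}$$
We call the left side the *gain* and the right side the *gap*. The gap is nonnegative.

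**Lemma 4.** *The gain of type $*$ is $G_S(h)$, and the gain of a type $\ell\in L_x$ is $G_{S\cap\{\ell\}}(h)$. The types $r$ and $\ell'$ never have an objection.*

*Proof.* The gain of $\theta$ equals
$$\sum_{k\in S}\big(w_\theta(b_k)-w_\theta(a_k)\big)\big(G_{\{k\}}(h)-G_{\{k\}}(f^\theta)\big).$$
This gives the first two claims. For $\theta=r$ or $\theta=\ell'$, the first factor is nonpositive, by (5) and the table. Whenever it is negative, $G_{\{k\}}(f^\theta)=-1$, so the second factor is nonnegative. Hence the gain is at most $0$. ∎

**Proposition 1.** *If $\exists x\,\forall y\,\exists z\ \varphi$ is true, then $f$ is strongly implementable.*

*Proof.* Fix a witness $x$. Put $u(*)=0$ and $u(r)=m\beta_r$. For each literal $\tau\in L_x$ that is true under $x$, put
$$u(\tau)=2,\qquad u(\bar\tau)=3,\qquad u(\tau')=4,\qquad u(\bar\tau')=3.$$
Two observations follow directly from the weights.

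(a) If $h$ is valid and $h(o_r)=0$, then $s_r(h)\le0$.

(b) If $h(d_\tau)=h(d_{\bar\tau})=0$, then $\tau,\bar\tau,\tau',\bar\tau'$ have surplus at most $0$ at $h$.

We check feasibility. At $f^*=0$, type $*$ has surplus $0$, which is maximum by (a) and (b). At $f^r$, the types $r$ and $*$ have surplus $m$, and all others have surplus at most $0$. The next table gives surpluses at the remaining assigned plans and at one further plan.

| $h$ | $s_\tau$ | $s_{\bar\tau}$ | $s_{\tau'}$ | $s_{\bar\tau'}$ |
|---|---|---|---|---|
| $f^\tau=d_\tau$ | $m+1$ | $-3$ | $m-1$ | $m$ |
| $f^{\bar\tau}=d_{\bar\tau}$ | $-2$ | $m$ | $m-1$ | $m$ |
| $f^{\tau'}=b_\tau+d_{\bar\tau}$ | $-1$ | $m$ | $m$ | $m$ |
| $f^{\bar\tau'}=b_{\bar\tau}+d_\tau$ | $m+1$ | $-2$ | $m-1$ | $m+1$ |
| $a_\tau+d_\tau$ | $m+1$ | $-3$ | $m+1$ | $m$ |

At these five plans, all other types have surplus at most $m$. For $*$ this is clear, and for the types belonging to other variables it follows from (b). For $r$ it holds because each plan uses no $o$-coordinate and at most one $a$- or $b$-coordinate. The first four rows now show that $u$ is feasible.

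Let $S\ne\emptyset$. Suppose first that $S$ contains a true literal $\tau\in L_x$. At $a_\tau+d_\tau$, type $\tau$ has gain $1$ by Lemma 4 and gap $0$ by the last row. So it has an objection. Otherwise, take $h$ from part 2 of Lemma 3. By (a) and (b), all types other than $*$ have surplus at most $0\le s_*(h)$. So type $*$ has gain $1$ and gap $0$ at $h$. Hence no bad deception is $u$-stable, and Theorem 1 applies. ∎

**Proposition 2.** *If $\exists x\,\forall y\,\exists z\ \varphi$ is false, then $f$ is not strongly implementable.*

*Proof.* Let $u$ be any feasible vector. After adding a constant, we may assume $u(*)=0$. For each $x$-variable, choose one of its literals $\ell$ with $u(\ell)\ge u(\bar\ell)$ and declare it false. This defines an assignment $x$. Choose $y$ such that no $z$ satisfies $\varphi(x,y,z)$, and put $S=S(x,y)$. The deception $\alpha^S$ is bad and consistent. By Theorem 1 and Lemma 4, it suffices to show that neither $*$ nor any type $\ell\in S\cap L_x$ has an objection.

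Consider $\ell\in S\cap L_x$. Feasibility gives $s_{\ell'}(f^{\ell'})\ge s_{\bar\ell}(f^{\ell'})$, so
$$u(\ell')\le u(\bar\ell)+1\le u(\ell)+1.$$
If $h(a_\ell)=0$, the gain of $\ell$ is at most $0$. If $h(a_\ell)=1$, the gain is at most $1$, while the gap is at least
$$s_{\ell'}(h)-s_\ell(h)\ge2-u(\ell')+u(\ell)\ge1.$$
So $\ell$ has no objection.

Now consider type $*$. At a valid plan, its gain is at most $0$ by part 1 of Lemma 3. Suppose that $h$ violates inequality $r$. By integrality,
$$\langle w_r,h\rangle\ge m(\beta_r+1)=\langle w_r,f^r\rangle.$$
Together with feasibility, this yields
$$c(h)\ge s_r(h)\ge s_r(f^r)\ge s_*(f^r)=m\ge\langle w_*^S,h\rangle.$$
Subtracting $s_*(h)=\langle w_*,h\rangle$ shows that the gap is at least the gain. So $*$ has no objection either. ∎

Adding agents with a single type and valuation $0$ changes neither the consistent deceptions nor the objections. Theorem 2 and Propositions 1 and 2 therefore prove our main result.

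**Theorem 3.** *Strong Implementability is $\Sigma_3^p$-complete. It remains so for every fixed $n\ge2$, with $|X|=2$ and independent types.*

**Corollary 2.** *Strong Implementability is PSPACE-complete if and only if $\mathsf{PSPACE}=\Sigma_3^p$.*

## 4 The Private-Values Scenario

The reduction above uses the dependence of $V_1$ on the type of agent 2. In this section, we assume private values and write $V_i(x,\theta_i)$.

**Definition 5.** Let $u$ be feasible. The *move* $\theta_i\to t_i$ is *admissible* if $f^{t_i}$ maximizes, over all plans $h$, the function
$$\Phi_{\theta_i,t_i}(h):=\sum_{t_{-i}}q_i(t_{-i}|t_i)\,V_i(h(t_{-i}),\theta_i)-c_i(h|t_i).$$

If $\alpha$ is consistent and $\alpha_i(\theta_i)=t_i$, the sum equals $v_i(h\circ\alpha_{-i}|\theta_i)$. Hence a consistent deception is $u$-stable exactly when all its moves $\theta_i\to\alpha_i(\theta_i)$ are admissible. There are only polynomially many moves, and this saves one quantifier.

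**Theorem 4.** *Strong Implementability with private values is $\Sigma_2^p$-complete. It remains so for two agents and priors with full support.*

*Proof.* For membership, guess a feasible $u$ of polynomial encoding length and one plan $h_{\theta_i,t_i}$ for each move. Then check that every bad consistent deception contains a move with $\Phi_{\theta_i,t_i}(h_{\theta_i,t_i})>\Phi_{\theta_i,t_i}(f^{t_i})$. We may guess maximizers of the functions $\Phi$, so this is correct by Theorem 1 and Lemma 1.

For hardness, consider a sentence $\exists x\,\forall y\ \neg\varphi(x,y)$ with $\varphi$ in 3-CNF. We may assume that there is an $x$-variable and that no clause contains complementary literals. Number all variables $1,\dots,m$, and now put $I:=\{0,\dots,m\}$. A set $S\subseteq I$ with $0\in S$ encodes the assignment in which variable $j$ is true exactly when $j\in S$.

*Types.* We introduce *blocks* $B$, each with two sets $\emptyset\ne F_B\subseteq J_B\subseteq I$.

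- Every variable $j$ has a *check block* with $J_B=\{0,j\}$ and $F_B=\{j\}$.
- Every clause has a *check block*. Here $J_B$ consists of $0$ and the variables of the clause, and $F_B$ consists of $0$ and the variables that are negated in it.
- Every $x$-variable $j$ has two *twin blocks* $j^+$ and $j^-$. Both have $J_B=\{0,j\}$, and $F_{j^+}=\{0\}$, $F_{j^-}=\{0,j\}$.

Say that $S\subseteq I$ *triggers* $B$ if $S\cap J_B=F_B$. A nonempty $S$ triggers no check block if and only if $0\in S$ and $S$ encodes an assignment satisfying $\varphi$.

The types of agent 1 are the pairs $(B,T)$ with $T\subseteq J_B$, at most 16 per block. We call $r_B:=(B,\emptyset)$ the *root* of $B$ and write $\eta_B:=(B,F_B)$. The type set of agent 2 is $I\times\{0,1\}$.

*Prior.* Let $p_1(B,T)>0$ depend only on $B$, with different values for different blocks. Choose distinct positive numbers $\omega_k$, $k\in I$, with sum $1$. Choose numbers $\varepsilon_B\in(0,1)$ that agree for two different blocks exactly when these are twins. All these numbers can be taken to be rationals of polynomial encoding length. Put
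$$q_1\big((k,b)\,|\,(B,T)\big):=\frac{\omega_k}{2}\cdot\begin{cases}1&\text{if }k\notin J_B,\\1+\varepsilon_B&\text{if }k\in J_B\text{ and }b=\mathbf 1_{k\in T},\\1-\varepsilon_B&\text{otherwise.}\end{cases}$$
The resulting prior has full support, and $p_2(k,b)=\omega_k/2$. The classes of agent 1 are singletons in check blocks, and pairs $\{(B,T),(B',T)\}$ for twins $B,B'$.

By Lemma 2, a consistent deception preserves each block and each pair $\{(k,0),(k,1)\}$. Let $S$ be the set of $k$ whose pair is exchanged. Then $p\circ\alpha=p$ holds exactly when
$$\alpha_1(B,T)=\big(B,\;T\,\triangle\,(S\cap J_B)\big)\qquad\text{for all }(B,T).$$
So there is exactly one consistent deception $\alpha^S$ for each $S\subseteq I$, and there are no others.

*Valuations.* Let $X$ consist of $\Theta_1$ and one further alternative $e_B$ for each twin block $B$. Put $f(\theta_1,\theta_2):=\theta_1$. Then $\alpha^S$ is bad exactly when $S\ne\emptyset$. Let $V_2:=0$, so that agent 2 can again be ignored.

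We write the valuation of a type $\theta$ of agent 1 as a vector $W_\theta\in\mathbb Q^X$, with $[\xi]$ denoting the unit vector of $\xi\in X$. In a check block $B$, put
$$W_{r_B}:=-2[r_B]-2[\eta_B],\qquad W_\theta:=-[\theta]\quad\text{for }\theta\ne r_B.$$
For a twin block $B$ with twin $B'$, let $1/\Lambda$ be the least probability in the common belief of $r_B$ and $r_{B'}$. Put
$$\begin{aligned}
W_{r_B}&:=-[r_{B'}]-\Lambda[e_B],\\
W_{(B,T)}&:=W_{r_B}-\Lambda\big([e_{B'}]+[(B,T)]+[(B',T)]\big)+\mathbf 1_{T=F_B}\,[e_B]\qquad\text{for }T\ne\emptyset.
\end{aligned}$$
All these vectors are nonpositive.

*Admissible moves.* Fix a feasible $u$. For a move $\theta\to t$ and a plan $h$, let $\mu$ be the distribution of the alternative chosen by $h$ under the belief of $t$. Then
$$\Phi_{\theta,t}(h)=\min_{t'\sim t}\big(\langle\mu,W_\theta-W_{t'}\rangle+u(t')\big),\qquad \Phi_{\theta,t}(f^t)=(W_\theta-W_t)(t)+u(t).\tag{7}$$
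In particular, the move is admissible if the alternative $t$ maximizes $W_\theta-W_t$.

Call $r_B\to\eta_B$ the *special move* of a check block, and $\eta_B\to r_B$ the *special move* of a twin block. Every other move $\theta\to t$ within a block satisfies the criterion just stated. This is trivial for $\theta=t$. If $t$ is the root of a twin block, then $W_\theta-W_t$ is nonpositive and vanishes at $t$. In all remaining cases, $W_\theta(t)=0$ is a maximum of $W_\theta$, and $W_t(t)$ is a minimum of $W_t$.

The special move of a check block is never admissible. Its target forms a singleton class, and $W_{r_B}-W_{\eta_B}$ equals $-1$ at $\eta_B$ but $0$ at alternatives outside the block.

We claim that the special move of a twin block $B$ is admissible if and only if $u(r_B)\ge u(r_{B'})$. For this move, $\Phi(f^{r_B})=u(r_B)$. Assume first that $u(r_B)\ge u(r_{B'})$. If $\mu(e_B)=0$, the choice $t'=r_B$ in (7) gives $\Phi(h)\le u(r_B)$. Otherwise $\mu(e_B)\ge1/\Lambda$. The vector $W_{\eta_B}-W_{r_{B'}}$ equals $1$ at $r_B$, equals $1-\Lambda$ at $e_B$, and is nonpositive elsewhere. So the choice $t'=r_{B'}$ gives
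$$\Phi(h)\le1-\Lambda\mu(e_B)+u(r_{B'})\le u(r_B).$$
Now assume that $u(r_B)<u(r_{B'})$. Let $h$ choose $e_B$ at one type of agent 2 that has conditional probability $1/\Lambda$, and $r_B$ elsewhere. Then
$$\Phi(h)=\min\{u(r_B)+1/\Lambda,\;u(r_{B'})\}>u(r_B).$$
This proves the claim.

The deception $\alpha^S$ contains the special move of $B$ exactly when $S$ triggers $B$. Hence $\alpha^S$ is $u$-stable if and only if $S$ triggers no check block and $u(r_B)\ge u(r_{B'})$ for every twin block $B$ that it triggers.

*Correctness.* Suppose that $x$ satisfies $\forall y\ \neg\varphi(x,y)$. For each $x$-variable $j$, let $(u(r_{j^+}),u(r_{j^-}))$ be $(0,1)$ if $j$ is true and $(1,0)$ if $j$ is false. Let $u$ be $0$ elsewhere. The right side of (1) is $1$ for two twin roots and $0$ in all other cases, so $u$ is feasible. If $\alpha^S$ were bad and $u$-stable, then $S$ would encode a satisfying assignment extending $x$. There is none, so $f$ is strongly implementable.

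Suppose instead that the sentence is false, and let $u$ be feasible. Declare an $x$-variable $j$ false if $u(r_{j^+})\ge u(r_{j^-})$, and true otherwise. Extend this to an assignment satisfying $\varphi$, and let $S$ encode it. Then $\alpha^S$ is bad and $u$-stable. By Theorem 1, $f$ is not strongly implementable. ∎

Finally, we combine private values with independent types. In this setting, Whitmeyer [12] obtains a unique truthful equilibrium from any strictly incentive compatible direct mechanism. A decision procedure must also handle ties. We do so with the cycle technique known from weak implementation [6], which Thielen and Westphal [11] adapted to strong implementation in dominant strategies.

**Theorem 5.** *Strong Implementability with private values and independent types is in P.*

*Proof.* Each agent has a single class, so we write $c_i(h)$ for prices. Put $\lambda_i(\theta_i,t_i):=v_i(f^{t_i}|t_i)-v_i(f^{t_i}|\theta_i)$. By (1), $u$ is feasible exactly when all *slacks*
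$$\lambda_i(\theta_i,t_i)+u_i(\theta_i)-u_i(t_i)$$
are nonnegative. A shortest-path computation finds such a $u$ or shows that none exists. In the latter case, we reject.

Let $u$ be feasible. We have $\Phi_{\theta_i,t_i}(h)=v_i(h|\theta_i)-c_i(h)$. The maximum of this function is $u_i(\theta_i)$, attained at $f^{\theta_i}$. Hence a move is admissible exactly when its slack is zero. By Lemma 2, the consistent deceptions are the profiles of permutations $\alpha_i$ that preserve $p_i$. The slacks of the moves of such a permutation add up to $\sum_{\theta_i}\lambda_i(\theta_i,\alpha_i(\theta_i))$, which does not depend on $u$. So all feasible vectors have the same stable deceptions, and it suffices to test one of them.

Let $H_i$ be the digraph on $\Theta_i$ whose arcs are the moves of slack zero between types of equal probability. We claim that no bad deception is stable if and only if, for every $i$, the plan $f^{\theta_i}$ is the same for all types in each strongly connected component of $H_i$.

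Suppose that this condition holds and that $\alpha$ is stable. The cycles of $\alpha_i$ are cycles of $H_i$, so $f^{\alpha_i(\theta_i)}=f^{\theta_i}$ for all $i$ and $\theta_i$. Changing one coordinate at a time gives $f\circ\alpha=f$.

If the condition fails, some arc inside a component joins two types with different plans. This arc lies on a simple directed cycle. Rotating that cycle and fixing all other types of all agents gives a bad stable deception.

The condition can be checked in polynomial time, and Theorem 1 completes the proof. ∎
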